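# Sharp Convergence Exponents for MDP Approximations of Singular-Stopping Control Driven by Hawkes Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a one-dimensional control problem that combines capital injections, discretionary stopping, and control of the drift, the volatility and the jumps. The jumps are triggered by a marked Hawkes process whose kernel is a sum of exponentials. Agostino and Mastrolia approximated such problems by Markov decision processes (MDPs) and obtained convergence along a subsequence, without a rate. We prove error bounds for a finite variant of their MDP, assuming bounded Lipschitz data and a positive injection price. Up to logarithms, the error at mesh $h$ is $O(h^{\alpha})$ if the drift is dominated by the volatility, which may vanish, and $O(h^{\alpha/2})$ in general. Here $\alpha=1$ if the jumps do not expand distances. Otherwise $\alpha$ is determined by an exponential moment of the number of events. Examples show that the orders $1$ and $1/2$, and the threshold on $\alpha$ for kernels with nonnegative weights, cannot be improved. Optimal policies of the MDP give continuous-time controls of the same accuracy. For an Ornstein–Uhlenbeck drift and non-expanding jumps, a moving grid gives first order, up to logarithms, without ellipticity.

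## 1 Introduction

### 1.1 Clustered attacks as a motivation

Consider a power plant exposed to cyberattacks that arrive in clusters. Its manager can adjust operations, limit the damage of each attack, inject capital, or close the plant. Agostino and Mastrolia [1] model this as a singular control problem with stopping, driven by a Hawkes process, and compute its value through an MDP.

To use such a computation one must know how fine the grid should be and how well the computed policy performs in the original model. One would also like to know whether clustering affects the accuracy. We answer these questions. In particular, self-excitation can lower the order of convergence, which Poisson arrivals cannot do.

### 1.2 State of the art and contribution

Markov chain approximations of singular control are usually analysed by time rescaling and weak convergence [4, 12]. This is the method of [1, Section 4.2]. There the mesh tends to zero along a subsequence, and the size of the domain then tends to infinity. No rate results.

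For regular control under Hawkes noise, [2, 9] study the approximation of the kernel. Li, Wang and Xi [15] prove that piecewise constant controls approximate the value, and Li and Wang [14] characterize the value when stopping is allowed. These results do not give a rate for a lattice scheme.

Rates are known for Bellman equations. Krylov [10] obtained $h^{1/2}$ for degenerate equations with Lipschitz coefficients, and Gyöngy and Šiška [6] included optimal stopping. Lévy jumps are treated in [8], and [11] gives $h^{2/3}$ for uniformly elliptic equations. First order is known in special cases. Lamberton and Rogers [13] proved it for stopping a Brownian motion with a smooth reward. Song [18] proved its analogue, up to a logarithm, for Peng's central limit theorem with positive lower variance. That setting has controlled volatility, but no state dependence, stopping, singular control or jumps.

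We make three contributions.

1. **An error bound.** Theorem 4.5 bounds the error of a finite MDP by $C\,(h(1+\theta_h))^{\alpha}\log^p(1/h)$. The number $\theta_h$ is bounded if $|\mu|\le C|\sigma|$ and is always $O(h^{-1/2})$. The exponent $\alpha$ is given by Assumption (E) below. The bound holds for all small $h$, and the domain has size $\log^4(1/h)$. Neither ellipticity nor subcriticality is needed.
2. **Policies.** An optimal policy of the MDP can be run in continuous time with a loss of the same order.
3. **Sharpness.** Proposition 4.6 shows that the orders $1$ and $1/2$ are attained. It also shows that the threshold in (E) is exact when the kernel has nonnegative weights.

Our setting differs from that of [1] in the following ways. We assume bounded Lipschitz data, apart from an affine drift, and a positive injection price, whereas [1] allows polynomial growth. We compare the MDP directly with the problem on the whole line and do not study the reflected problem of [1]. We keep their upwind transitions, but we use a uniform time step, stop at the boundary, and let the intensity grid follow the exponential decay. We do not optimize the power of the logarithm.

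The main tool is an explicit conditional law of a Brownian martingale given a random walk, and conversely. It is a heavy-tailed density plus a small correction that depends on the past. Linking processes through a conditional law goes back to Rogers and Pitman [17] and Diaconis and Fill [5]. We also use a penalized form of Krylov's shaking of coefficients, together with his idea of estimating one-sided differences [10].

Section 2 presents the model. Section 3 defines the MDP and proves its stability under changes of volatility. Section 4 constructs the conditional law and proves the error bound and its sharpness. Section 5 treats the Ornstein–Uhlenbeck case.

## 2 The continuous time model

### 2.1 Spaces and notations

Fix $T>0$ and a probability $\mathrm m$ on a compact set $\mathfrak P\subset\mathbb R_+$. Let $W$ be a Brownian motion, and let $\Pi$ be an independent Poisson measure on $[0,T]\times\mathbb R_+\times\mathfrak P$ with intensity $dt\,d\vartheta\,\mathrm m(dz)$. We use their augmented filtration $(\mathcal F_t)$.

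Initial conditions lie in a fixed compact set, $h$ is small, and $\ell=\log(1/h)$. Constants $C,c$ do not depend on $h$. We write $A\lesssim B$ if $A\le C\ell^pB$ for an absolute constant $p$, and $A=\tilde O(B)$ if $|A|\lesssim B$. An event is *negligible* if its probability is $O(h^j)$ for every $j$.

### 2.2 Hawkes process and exponential kernels

The kernel is $\varphi(t)=\sum_{j=1}^n d_je^{-q_jt}$, with $d_j\in\mathbb R$ and $q_j>0$. The baseline $\lambda_\infty\ge0$ is Lipschitz, and $\varrho:\mathfrak P\to\mathbb R_+$ is continuous. Put
$$\lambda(t,\zeta)=\Big(\lambda_\infty(t)+\sum_jd_je^{-q_jt}\zeta_j\Big)^+,\qquad \bar\varrho(t,z)=\varrho(z)\,(e^{q_jt})_{j\le n}.$$
For $\varsigma\in\mathbb R_+^n$, the Hawkes measure is defined by thinning [3]:
$$N(dt,dz)=\int_0^\infty\mathbf 1_{\vartheta\le\lambda(t,\zeta_{t-})}\Pi(dt,d\vartheta,dz),\qquad \zeta_t=\varsigma+\int_0^t\!\!\int\bar\varrho(s,z)N(ds,dz).$$
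The factors used in [1] are $e^{-q_jt}\zeta_{t,j}$. We write $N_t$ for the number of events up to time $t$.

Let $\bar N$ be the marked Hawkes process with baseline $1$, no initial excitation, and kernel $\varphi_+(t)=\sum_jd_j^+e^{-q_jt}$.

### 2.3 Controlled SDE and singular control

A control consists of a predictable pair $(\beta,\gamma)$ with values in a compact metric space $B\times\Gamma$, a stopping time $\tau\le T$, and an adapted nondecreasing càdlàg process $\xi$ with $\xi_{0-}=0$. We take $\xi$ constant after $\tau$. The state solves
$$dX_t=\mu(t,X_t,\beta_t)dt+\sigma(t,X_t,\beta_t)dW_t+\int\chi(t,X_{t-},z,\gamma_t)N(dt,dz)+d\xi_t,\qquad X_{0-}=x.\tag{1}$$
The stopping reward is $F(t,x)$ and the terminal reward is $G(x)$. The running cost is $K(t,x,b,g)$, an event costs $\kappa(t,x,z)$, and a unit of injection costs $\phi(t)$. A discount factor can be absorbed into these functions.

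**Assumption (L).** Each $f\in\{\mu,\sigma,\chi,F,G,K,\kappa\}$ is bounded and continuous. Uniformly in the other variables,
$$|f(t,x)-f(t',x')|\le C|x-x'|+C(1+|x|)|t-t'|.$$
The price $\phi$ is Lipschitz, with $\phi\ge\phi_0>0$. Finally $G\ge F(T,\cdot)$, so the option to stop is still available at maturity.

**Assumption (E).** The numbers $a>1$ and $\alpha\in(0,1]$ are such that all maps $x\mapsto x+\chi(t,x,z,g)$ are $a$-Lipschitz and
$$\mathbb E\big[a^{\alpha\bar N_T}\big]<\infty.$$

Assumption (E) only fixes the exponent. Indeed, $\bar N$ is dominated by a linear pure birth process, so $\bar N_T$ has a geometric tail and some $\alpha>0$ always works. If the jump maps are $1$-Lipschitz, we may take $a$ close to $1$ and $\alpha=1$. If $\varphi=0$, we may take $\alpha=1$ for every $a$.

**Lemma 2.1.** Let $u=a^\alpha$. There is a Lipschitz function $\psi\ge0$ on $[0,T]$ such that
$$1+\psi(t)=u\int\exp\Big(\varrho(z)\int_t^T\varphi_+(s-t)\psi(s)ds\Big)\mathrm m(dz).\tag{2}$$
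Set $\bar\lambda(t,\zeta)=\|\lambda_\infty\|_\infty+\sum_jd_j^+e^{-q_jt}\zeta_j$ and $\mathcal E(t,\zeta)=\exp\int_t^T\bar\lambda(s,\zeta)\psi(s)ds$. Then $u^{N_t}\mathcal E(t,\zeta_t)$ is a supermartingale. In particular $\mathbb E[u^{N_T}]\le C$, and $\{N_T>\ell^2\}$ is negligible.

*Proof.* We use the cluster representation of $\bar N$ [7]. Immigrants arrive at rate $1$, and a point $(t,z)$ has children at rate $\varrho(z)\varphi_+(\cdot-t)$. Let $1+\psi(t)=\mathbb E[u^S]$, where $S$ counts the points in $[t,T]$ of a cluster started at $t$, including its ancestor.

The exponential formula for Poisson measures gives (2) and $\mathbb E[u^{\bar N_T}]=\exp\int_0^T\psi$. Thus $\psi$ is integrable. By (2) it is then bounded, and hence Lipschitz. Equation (2) also says that
$$u\int\mathcal E(t,\zeta+\bar\varrho(t,z))\,\mathrm m(dz)=(1+\psi(t))\,\mathcal E(t,\zeta).\tag{3}$$
So the positive process $u^{N_t}\mathcal E(t,\zeta_t)$ has relative drift $(\lambda-\bar\lambda)\psi\le0$. ∎

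### 2.4 The mixed stopping-singular control problem

Let $\bar F(t,\cdot)=F(t,\cdot)$ for $t<T$, and $\bar F(T,\cdot)=G$. The value $V_0(x,\varsigma)$ is the supremum over all controls of
$$J_0=\mathbb E\Big[\bar F(\tau,X_\tau)-\int_0^\tau K(t,X_t,\beta_t,\gamma_t)dt-\int_0^\tau\!\!\int\kappa(t,X_{t-},z)N(dt,dz)-\int_{[0,\tau]}\phi\,d\xi\Big].$$
A control that also uses random variables independent of $(W,\Pi)$ has reward at most $V_0$, as one sees by conditioning on them.

The next lemma and its proof apply equally to the discrete problems of Section 3.

**Lemma 2.2.** Suppose that a control stops no later than the $k$-th event, where $k\le C\ell$. At a loss $O(h)$, it can be replaced by a control that stops no later and satisfies $\xi_T\le C\ell^3$.

*Proof.* Apart from the injection cost, the reward is bounded by $M=C\ell$. Let $R=4M/\phi_0$ and $p_j=\mathbb P(\xi_\tau>jR)$. Modify the control by stopping as soon as the cumulative injection would exceed $jR$, having injected at most $jR$. The expected reward changes by at least $-2Mp_j+4Mp_{j+1}$.

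If $p_{j+1}\ge p_j/2$ for some $j\le\ell^2$, that $j$ causes no loss. Otherwise $p_j\le2^{-j}$ for $j=\lfloor\ell^2\rfloor$, and we use this $j$. ∎

## 3 Discrete time Markov chain model

Choose $\Delta$ with $T/\Delta\in\mathbb N$ and
$$ch^2\le\Delta\le \frac{h^2}{4(1+\|\sigma\|_\infty^2+\|\mu\|_\infty)},$$
and put $t_i=i\Delta$. Let $L\in h\mathbb Z\cap[\ell^4,\ell^4+1]$. The grid is $(h\mathbb Z)^{1+n}\cap([-L,L]\times[0,L]^n)$. The chain starts at a grid point $(x_h,\varsigma_h)$ within $h$ of $(x,\varsigma)$ in each coordinate.

We round a number $y$ to $[y]=h\lfloor y/h+\mathsf U\rfloor$, with a fresh uniform variable $\mathsf U$ on $[0,1]$ for each coordinate. This is the linear splitting of [1]. Accordingly, we extend functions on the lattice by multilinear interpolation, after replacing $\zeta$ by the coordinatewise minimum $\zeta\wedge L$.

### 3.1 Hawkes process discretization

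In step $i$, an event occurs with probability $\bar p=1-e^{-\lambda(t_i,\zeta_i^h)\Delta}$, and its mark $z$ has law $\mathrm m$. In that case $\zeta^h_{i+1}=[(\zeta_i^h+\bar\varrho(t_i,z))\wedge L]$. Otherwise $\zeta^h_{i+1}=\zeta^h_i$, so there is no rounding between events.

We realize the event of step $i$ as the first atom of $\Pi$ in $(t_i,t_{i+1}]\times[0,\lambda(t_i,\zeta^h_i)]\times\mathfrak P$, if there is one. The number of events of the chain is then dominated by a Poisson variable of mean $CL$.

**Lemma 3.1.** Let $E$ be the event that $N_T\le\ell^2$ and that $N$ and the chain use exactly the same atoms of $\Pi$. Then $\mathbb P(E^c)\lesssim h$.

*Proof.* As long as the atoms agree and there are at most $\ell^2$ of them, the cap $L$ is inactive and $|\zeta_i^h-\zeta_{t_i}|\lesssim h$. The two acceptance thresholds then differ by $\tilde O(h)$ until the first event of the step.

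A first disagreement requires either an atom between the thresholds or a second event of $N$ within one step. By compensation, these have probabilities $\tilde O(h)$ and $\tilde O(\Delta)$. Lemma 2.1 handles $\{N_T>\ell^2\}$. ∎

### 3.2 The controlled Markov chain

For real $\mu$ and $s$, let $\mathcal P^{\mu,s}$ be the transition operator of a step $\iota\in\{-h,0,h\}$ with
$$\mathbb P(\iota=\pm h)=p_\pm=\frac{\Delta}{h^2}\Big(\frac{s^2}2+h\mu^\pm\Big).$$
The step has mean $\mu\Delta$ and second moment $(s^2+h|\mu|)\Delta$. If $|s|\le\|\sigma\|_\infty$ and $|\mu|\le\|\mu\|_\infty$, then $p_++p_-\le1/4$.

At each date the controller first injects, and then stops or continues. With all data evaluated at $(t_i,x)$, the continuation operator is
$$\mathcal C_if(x,\zeta)=\max_{b,g}\Big\{-K\Delta+(1-\bar p)\,\mathcal P^{\mu,\sigma}f(\cdot,\zeta)(x)+\bar p\int\big(f(x+\chi,\zeta+\bar\varrho)-\kappa\big)\mathrm m(dz)\Big\}.$$
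The value functions are defined on the grid by
$$V_i^h(x,\zeta)=\max_{x'\in h\mathbb Z\cap[x,L]}\Big\{\max\big(\bar F(t_i,x'),\,\mathcal C_iV^h_{i+1}(x',\zeta)\big)-\phi(t_i)(x'-x)\Big\}.\tag{4}$$
Continuation is omitted when $t_i=T$, and $V_i^h=\bar F(t_i,\cdot)$ for $|x|>L$. By finite-horizon dynamic programming [16], $V^h_0$ is the best reward over all history-dependent policies, and a Markov policy attains it.

With the convention $0/0=0$, set
$$\theta_h=\sup_{t,x,b}\frac{|\mu|}{\sqrt{\sigma^2+h|\mu|}},\qquad \mathfrak e=h(1+\theta_h).$$
Then $\mathfrak e\le C\sqrt h$ always, and $\mathfrak e\le Ch$ if $|\mu|\le C|\sigma|$. The effective volatility $\hat\sigma=\operatorname{sgn}(\sigma)\sqrt{\sigma^2+h|\mu|}$, with $\operatorname{sgn}0=1$, satisfies
$$|\hat\sigma-\sigma|\le h\theta_h.\tag{5}$$

### 3.3 Stability under changes of volatility

Let $k=\lceil\log(1/\mathfrak e)/\log a\rceil=O(\ell)$. We add an event counter $\mathsf n$ to the state, write $\Theta=(\zeta,\mathsf n)$, and define the weight
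$$\omega(t,\Theta)=a^{(1-\alpha)(k-\mathsf n)^+}\,\mathcal E(t,\zeta)\ge1.$$
It is nonincreasing in $t$ and nondecreasing in $\zeta$. Moreover $|\nabla_\zeta\log\omega|\le C$, and $|\partial_t\log\omega|\lesssim1$ for $\zeta\in[0,L]^n$. Its initial value $\omega_0$, for the process or for the chain, satisfies
$$\omega_0\,\mathfrak e\le C\mathfrak e^\alpha.\tag{6}$$

For $\zeta$ on the grid and $\mathsf n<k$, let $\Theta'$ be the state after an event in step $i$. Then
$$(1-\bar p)\,\omega(t_{i+1},\Theta)+\bar p\,a\,\mathbb E\,\omega(t_{i+1},\Theta')\le(1+C\Delta)\,\omega(t_i,\Theta).\tag{7}$$
Indeed, by (3) the left side is at most $\omega(t_{i+1},\Theta)\big(1+\Delta\bar\lambda(t_i,\zeta)(\psi(t_i)+Ch)\big)$. On the other hand $\omega(t_i,\Theta)/\omega(t_{i+1},\Theta)\ge1+\int_{t_i}^{t_{i+1}}\bar\lambda\psi$, and $hL\le1$.

For $\eta>0$, let $U_i^\eta(x,\Theta)$ be the value of the MDP with three changes:

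- $x$ and $x'$ range over all of $h\mathbb Z$;
- continuation is forbidden when $\mathsf n\ge k$;
- the controller may replace $\sigma$ by any $s\in[0,\|\sigma\|_\infty]$, at the penalty $\Delta\,\omega(t_i,\Theta)(s-|\sigma|)^2/\eta$.

Let $U^0$ be the value when only the first two changes are made.

**Lemma 3.2.** The following hold uniformly in $\eta$.

(a) $|U^\eta_i|\lesssim1$ and $U_i^\eta\ge\bar F(t_i,\cdot)-Ch$. For $y'\ge y$, we have $U^\eta_i(y',\Theta)-U^\eta_i(y,\Theta)\le\phi(t_i)(y'-y)$.

(b) $U_i^\eta(\cdot,\Theta)$ has Lipschitz constant $\tilde O(\omega(t_i,\Theta))$.

(c) $U^\eta_i$ has Lipschitz constant $\tilde O(1)$ in $\zeta$.

*Proof.* (a) The controller can stop at once, pays for at most $k$ events, and can always inject one more step. Interpolation preserves the bound on the slope.

(b) Let $Df(x)=(f(x+h)-f(x))/h$. Given an action $(b,g,s)$ at one of the points $x,x+h$, use $(b,g)$ at the other. There, shift $s$ by the difference of the two values of $|\sigma|$ and project it onto $[0,\|\sigma\|_\infty]$. The penalty does not increase, and $s$ changes by at most $Ch$.

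Let primes refer to $x+h$, and put $v=Df$. A direct computation gives
$$\frac{\mathcal P'f(x+h)-\mathcal Pf(x)}h=(1-p_+-p'_-)v(x)+p'_+v(x+h)+p_-v(x-h).\tag{8}$$
The coefficients are nonnegative, and their sum is $1+\Delta(\mu'-\mu)/h\le1+C\Delta$. A jump multiplies Lipschitz constants by at most $a$. Maximizing over injections does not increase them.

Let $c_i$ be the supremum of $|DU_i^\eta|/\omega(t_i,\cdot)$ on the lattice. By (7),
$$c_i\le\max\{C,\,(1+C\Delta)c_{i+1}+CL\Delta\}.$$
Hence $c_i\le CL$.

(c) Take neighbouring grid values $\zeta,\zeta'$. Run the optimal policy from $\zeta$ and copy it from $\zeta'$, using the same steps, marks and rounding variables and a maximal coupling of the events. Stop the copy if the events differ.

Until then the $\zeta$-components stay within $h$ in each coordinate. So the events differ with probability $O(h)$, and this costs $\tilde O(h)$ by (a). The two penalties agree up to a factor $1+O(h)$. The expected total penalty of the optimal policy is $\tilde O(1)$, again by (a). Exchanging $\zeta$ and $\zeta'$ completes the proof. ∎

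**Proposition 3.3.** We have $U_0^\eta(x_h,\varsigma_h,0)\le V_0^h(x_h,\varsigma_h)+\tilde O(\eta\,\omega_0+h)$.

*Proof.* Follow an optimal policy for $U^\eta$, and let $I$ be its stopping index. Consider a step $i<I$ that starts at $(x_0,\Theta)$, injects up to $x$, and uses the volatility $s$. Write
$$\omega=\omega(t_i,\Theta),\qquad v=DU^\eta_{i+1}(\cdot,\Theta),\qquad w_+=Dv(x),\qquad w_-=Dv(x-h).$$

*Step 1: the penalty.* The number $s$ maximizes $\frac12(1-\bar p)s^2w_--\omega(s-|\sigma|)^2/\eta$ over $[0,\|\sigma\|_\infty]$. The first-order condition gives $|s-|\sigma||\le\eta s|w_-|/(2\omega)$. This also holds at the endpoints, because $|\sigma|$ lies in the interval. Hence the penalty of the step is at most $\eta\Delta s^2w_-^2/(4\omega)$.

*Step 2: an energy estimate.* From $x_0+h$, inject the same amount and use the shifted action of Lemma 3.2(b). The right side of (8) equals
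$$\mathcal Pv(x)+(p'_+-p_+)hw_++\Delta h^{-1}(\mu'-\mu)v(x),$$
and $|p'_+-p_+|\le C\Delta(1+s/h)$. The costs and the terms containing $\bar p$ contribute $\tilde O(\Delta\omega)$. Therefore
$$DU_i^\eta(x_0,\Theta)\ge\mathcal Pv(x)-r,\qquad r=C\Delta s|w_+|+\tilde O(\Delta\omega),\tag{9}$$
where we may take $r\ge0$.

Choose $\bar c\lesssim1$ such that $|DU_j^\eta|\le\bar c\,\omega(t_j,\cdot)$ for all $j$. Then $y=\bar c\omega-DU_i^\eta(x_0,\Theta)$ and $\hat y=\bar c\omega-v$ take values in $[0,2\bar c\omega]$. By (9),
$$y^2\le(\mathcal P\hat y)^2+4\bar c\omega r.$$
The step is zero with probability at least $3/4$, so
$$\mathcal P(\hat y^2)-(\mathcal P\hat y)^2\ge\tfrac34h^2(p_+w_+^2+p_-w_-^2)\ge\tfrac14\Delta s^2(w_+^2+w_-^2).$$
Young's inequality absorbs the term in $w_+$, which leaves
$$y^2\le\mathcal P(\hat y^2)-\tfrac14\Delta s^2w_-^2+\tilde O(\Delta\omega^2).$$

Let $\Phi_j=(\bar c\,\omega(t_j,\cdot)-DU^\eta_j)^2/\omega(t_j,\cdot)$, evaluated along the chain before the injection. Then $0\le\Phi_j\lesssim\omega(t_j,\cdot)$. Divide the last inequality by $\omega$, and use $\bar p\lesssim\Delta$ and $\omega(t_{i+1},\Theta)=\omega(1+\tilde O(\Delta))$. This gives
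$$\frac{\Delta s^2w_-^2}{4\omega}\le\mathbb E[\Phi_{i+1}\mid\text{past}]-\Phi_i+\tilde O(\Delta\omega).$$
By (7), the expected weight at any stopping index not exceeding $I$ is at most $C\omega_0$. Summing over $i<I$ and using Step 1, we find that the expected total penalty is $\tilde O(\eta\omega_0)$.

*Step 3: conclusion.* Using the same policy with the parameter $\eta/2$ shows that $U_0^\eta-U_0^{\eta/2}\lesssim\eta\omega_0$ at the initial state. For fixed $h$, backward induction gives $U^\eta\to U^0$ as $\eta\to0$. Summing the geometric series yields $U_0^\eta-U_0^0\lesssim\eta\omega_0$.

Apply Lemma 2.2 to an optimal policy for $U^0$. Injections, jumps and drift then move the chain by at most $C\ell^3$ in total. By Azuma's inequality, the event that it leaves $[-L,L]$ is negligible. Stopping on that event gives a policy for (4), so $U^0_0\le V_0^h+Ch$. ∎

## 4 Convergence of the discrete to the continuous time optimization

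### 4.1 A conditional law linking the two noises

Let $\mathcal N_v$ denote the centred Gaussian law of variance $v$, or its density. Put $\varepsilon=h\ell^6\sqrt{1+\theta_h}$, so that $\varepsilon\lesssim\mathfrak e$. Let $\mathsf w$ be the probability on $[\varepsilon,\infty)$ with density proportional to $r^{-3}(1+r)^{-2}$. Define
$$\Lambda_v=\int\mathcal N_{r^2+v}\,\mathsf w(dr)\quad(0\le v\le\varepsilon^2),\qquad\Lambda=\Lambda_{\varepsilon^2}.$$
The normalizing factor of $\mathsf w$ is of order $\varepsilon^2$. Hence
$$\Lambda_v(y)\ge\frac{c\,\varepsilon^2}{(\varepsilon+|y|)^3(1+|y|)^2},\qquad\int y^2\Lambda_v(y)dy\le C\varepsilon^2\ell.\tag{10}$$
For the lower bound, keep only $r\in[\varepsilon+|y|,2(\varepsilon+|y|)]$.

Call a step $\iota\in\{-h,0,h\}$ *admissible* if its mean $m$ and second moment $\delta$ satisfy
$$\delta\le h^2/4,\qquad|m|\le\|\mu\|_\infty\Delta,\qquad m^2\le\theta_h^2\,\delta\Delta.$$
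The steps in (4) are admissible. By the Cauchy–Schwarz inequality, so are their mixtures.

The next lemma is deterministic. It says that the accumulated difference between lattice steps and Gaussian steps fits under the tails of $\Lambda$.

**Lemma 4.1.** Let $i\le T/\Delta$. For $j<i$, take an admissible step with moments $m_j,\delta_j$ and centred law $P_j$. Take also $Q_j\in\{P_j,\mathcal N_{\delta_j}\}$ and $v_j\in[0,\varepsilon^2]$. Put $A_j=\sum_{j<l<i}\delta_l$, and let the points $y_j,\bar y$ satisfy
$$|y_j-\bar y|\le\ell^2\sqrt{\varepsilon^2+A_j}.$$
Then, for small $h$, all $v\in[0,\varepsilon^2]$ and all $y\in\mathbb R$,
$$\sum_{j<i}\big|\Lambda_{v_j}*(P_j-\mathcal N_{\delta_j})*Q_{j+1}*\dots*Q_{i-1}\big|(y-y_j)\le\tfrac12\Lambda_v(y-\bar y).$$

*Proof.* Fix $r\ge\varepsilon$ and set $R_j=\sqrt{r^2+A_j}$. Let $k_j$ be the convolution in the statement, with $\mathcal N_{r^2+v_j}$ in place of $\Lambda_{v_j}$.

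*Step 1: one term.* We claim that
$$|k_j(y)|\le C(1+\theta_h)h^2\big(\delta_jR_j^{-5}+\Delta R_j^{-3}\big)e^{-|y|/R_j}.\tag{11}$$
Evaluate characteristic functions at $w=w_1+\mathrm iw_2$, with $|w_2|=1/R_j\le1/\varepsilon$. The law $P_j$ has variance $\delta_j-m_j^2\ge3\delta_j/4$, third moment $O(h^2|m_j|)$ and fourth moment $O(h^2\delta_j)$. Taylor's formula gives
$$|\hat P_j(w)-\hat{\mathcal N}_{\delta_j}(w)|\le C\big(m_j^2|w|^2+h^2|m_j||w|^3+h^2\delta_j|w|^4\big).$$
By admissibility and $2\sqrt{\delta_j\Delta}\,|w|^3\le\delta_j|w|^4+\Delta|w|^2$, this is at most
$$C(1+\theta_h)h^2\big(\delta_j|w|^4+\Delta|w|^2\big).$$

For every $w_1$ we have $|\hat Q_l(w)|\le e^{C\delta_lw_2^2}$. For $|w_1|\le c/h$ with $c$ small, a second-order expansion with remainder $O(h\delta_l|w|^3)$ gives
$$|\hat Q_l(w)|\le\exp(-\delta_lw_1^2/8+C\delta_lw_2^2).$$
Hence $|\hat{\mathcal N}_{r^2+v_j}\prod_l\hat Q_l|$ is at most $Ce^{-R_j^2w_1^2/8}$ for $|w_1|\le c/h$. For $|w_1|>c/h$ it is at most $Ce^{-r^2w_1^2/4}e^{-c^2\varepsilon^2/(4h^2)}$.

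The transform $\hat k_j$ is entire and has Gaussian decay on horizontal strips. We may therefore invert it along the line $w_2=-\operatorname{sgn}(y)/R_j$, which produces the factor $e^{-|y|/R_j}$. The low frequencies give (11).

The high frequencies give the same bound with powers of $r$ in place of powers of $R_j$, and with the extra factor $e^{-c^2\varepsilon^2/(4h^2)}\le h^5$. Since $A_j\le C$, we have $R_j/r\le C/h$. This proves (11).

*Step 2: summation.* Put $d=|y-\bar y|$. If $d\ge2\ell^2R_j$, then $|y-y_j|\ge d/2$. In all cases, therefore,
$$e^{-|y-y_j|/R_j}\le C\ell^{10}R_j^5(R_j+d)^{-5}.$$
Since $\delta_j\le r^2$, comparison with an integral gives $\sum_j\delta_j(R_j+d)^{-5}\le C(r+d)^{-3}$. We also have $\sum_j(\delta_j+\Delta)\le C$ and $R_j^2\le r^2+C$. Thus
$$\sum_j|k_j(y-y_j)|\le C\ell^{10}(1+\theta_h)h^2\min\big\{(r+d)^{-3},\,(1+r^2)(r+d)^{-5}\big\}.$$
Integrate against $\mathsf w$, using the first bound for $d\le1$ and the second for $d>1$. The result is at most $C\ell^{-2}\varepsilon^2(\varepsilon+d)^{-3}(1+d)^{-2}$. The lemma now follows from (10). ∎

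**Lemma 4.2.** Let $(Z_i)$ be a sum of centred admissible steps with conditional second moments $\delta_i$. Alternatively, let it be a continuous martingale sampled at the dates $t_i$, with quadratic variation increments $\delta_i\le h^2/4$. Outside a negligible event,
$$|Z_i-Z_j|\le\tfrac14\ell^2\sqrt{\varepsilon^2+\delta_j+\dots+\delta_{i-1}}\qquad\text{for all }j\le i.\tag{12}$$

*Proof.* For fixed $j$ and $R\ge\varepsilon$, the processes
$$\exp\Big(\pm(Z_i-Z_j)/R-C\sum_{j\le l<i}\delta_l/R^2\Big)$$
are supermartingales. Apply the maximal inequality at level $e^{\ell^2/10}$. Take a union bound over $j$ and over the $O(\ell)$ dyadic values $R\in[\varepsilon,C]$. Then choose $R$ between one and two times the square root in (12). ∎

### 4.2 Comparison of the MDP and the singular SDE

**Proposition 4.3.** An optimal Markov policy for (4) defines a randomized continuous-time control with $J_0\ge V_0^h(x_h,\varsigma_h)-\tilde O(\mathfrak e^\alpha)$.

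*Proof.* *Step 1: construction.* The controller simulates the chain, with the events realized as in Section 3.1. She copies its injections and its stopping date $t_I$, and uses its action $(b_i,g_i)$ on $(t_i,t_{i+1}]$. It remains to generate the steps $\iota_i$ from $W$. A step is drawn at every date, and the chain ignores it if an event occurs.

Let $X_i^h$ be the position after injection. Let $\mu_i,\hat\sigma_i$ be the coefficients at $(t_i,X^h_i,b_i)$, set to zero for $i\ge I$. The required law $p_i(\cdot)$ of $\iota_i$ has moments $m_i=\mu_i\Delta$ and $\delta_i=\hat\sigma_i^2\Delta$. Let $P_i$ be its centred version. Draw $Y_0$ independently with density $\Lambda$, and set
$$Y_{i+1}=Y_i+\hat\sigma_i(W_{t_{i+1}}-W_{t_i}),\qquad Z_i=\sum_{j<i}(\iota_j-m_j).$$
Define $\pi_i=\Lambda(\cdot-Z_i)+\mathsf r_i$, where $\mathsf r_0=0$ and
$$\mathsf r_{i+1}=\mathsf r_i*\mathcal N_{\delta_i}+\big(\Lambda*(\mathcal N_{\delta_i}-P_i)\big)(\cdot-Z_i).$$
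Write $\pi^\iota_{i+1}$ for the value of $\pi_{i+1}$ when $\iota_i=\iota$. These functions have integral one, and
$$\sum_\iota p_i(\iota)\,\pi^\iota_{i+1}=\pi_i*\mathcal N_{\delta_i}.$$

Let $\nu$ be the first index $i$ at which (12) fails. For $i<\nu$, Lemma 4.1 applies with $y_j=Z_j$ and $\bar y=Z_i+\iota-m_i$. It shows that $\pi^\iota_{i+1}$ lies between $\frac12$ and $\frac32$ times $\Lambda(\cdot-\bar y)$. At time $t_{i+1}$ we can therefore choose
$$\iota_i=\iota\quad\text{with probability}\quad\frac{p_i(\iota)\,\pi^\iota_{i+1}(Y_{i+1})}{(\pi_i*\mathcal N_{\delta_i})(Y_{i+1})}.$$
For $i\ge\nu$ we use the probabilities $p_i(\iota)$. The construction is nonanticipating.

Let $\mathcal G_0$ be generated by $\Pi$ and the rounding variables, and let $\mathcal G_i=\mathcal G_0\vee\sigma(\iota_j:j<i)$. Suppose that $i<\nu$ and that $Y_i$ has conditional density $\pi_i$ given $\mathcal G_i$. Then $(\iota_i,Y_{i+1})$ has conditional law $p_i(\iota)\pi^\iota_{i+1}(y)dy$.

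By induction, $Y_i$ has conditional density $\pi_i$ for $i\le\nu$, and $\iota_i$ always has conditional law $p_i$. So the simulated chain has the law of the optimally controlled MDP. Moreover, by (10),
$$\mathbb E[(Y_i-Z_i)^2\mid\mathcal G_i]\lesssim\mathfrak e^2\quad\text{on }\{i\le\nu\}.\tag{13}$$
By Lemma 4.2, the event $\{\nu\le I\}$ is negligible, uniformly given $\mathcal G_0$.

*Step 2: comparison of the states.* Condition on $\mathcal G_0$, within the event $E$ of Lemma 3.1. The event times are now fixed, and $W$ is still a Brownian motion. Stop all processes at $t_{I\wedge\nu}$, and write $\|\cdot\|$ for the conditional $L^2$ norm.

Let $\tilde X$ start at $x_h+Y_0$ and have drift $\mu_i$ and volatility $\hat\sigma_i$ in step $i$. It receives the injections of the chain, and it makes the rounded jumps of the chain at the true event times. Then $\tilde X_{t_i}-X_i^h$ equals $Y_i-Z_i$ plus at most $\ell^2$ ignored steps.

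By (13), $\tilde X_t$ is within $\tilde O(\mathfrak e)$ of $X^h_i$ in $L^2$ during step $i$, up to the event of that step if there is one. The same bound holds at the index $I\wedge\nu$, which is a $(\mathcal G_i)$-stopping time.

Put $A=X-\tilde X$. Between events, Itô's formula, (L), (5) and Gronwall's lemma give
$$\|A_t\|\le e^{C(t-s)}\big(\|A_s\|+\tilde O(\mathfrak e)\big).$$
Here the part of a step that follows an event adds only $O(\Delta)$ to $\|A\|^2$, since the coefficients are bounded. At an event, $\|A_t\|\le a\|A_{t-}\|+\tilde O(\mathfrak e)$. Since $N_T\le\ell^2$, we obtain $\sup_t\|A_t\|\lesssim a^{N_T}\mathfrak e$.

*Step 3: comparison of the rewards.* The injection costs coincide. On $E$ the other terms are $\tilde O(1)$ and Lipschitz in the state. Their conditional expectations therefore differ by
$$\tilde O\big(\min(1,a^{N_T}\mathfrak e)\big)\le\tilde O\big(a^{\alpha N_T}\mathfrak e^\alpha\big).$$
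By Lemma 2.1 this has expectation $\tilde O(\mathfrak e^\alpha)$. The contribution of $E^c$ is $\tilde O(h)$, by Lemma 3.1 and the tail bounds for the two event counts. ∎

**Proposition 4.4.** We have $V_0(x,\varsigma)\le U_0^{\mathfrak e}(x_h,\varsigma_h,0)+\tilde O(\mathfrak e^\alpha)$.

*Proof.* Write $U=U^{\mathfrak e}$ and $\Theta_t=(\zeta_t,N_t)$.

*Step 1: reduction.* Take any control. Stopping it at the $k$-th event loses at most
$$C\,\mathbb E[(1+N_T)\mathbf 1_{N_T\ge k}]\lesssim a^{-\alpha k}\le\mathfrak e^\alpha.$$
By Lemma 2.2 we may also assume that $\xi_T\le C\ell^3$. Finally, round $\tau$ up to a grid date $t_I$, with no further injection. By (L), including $G\ge F(T,\cdot)$, this loses $\tilde O(h)$. We now have $N_{t_i}<k$ for all $i<I$.

*Step 2: a one-step inequality.* Define
$$\mathcal J_i(t,x,\Theta,z,g)=U_{i+1}\big(x+\chi(t,x,z,g),\zeta+\bar\varrho(t,z),\mathsf n+1\big)-U_{i+1}(x,\Theta)-\kappa(t,x,z),$$
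$$H_i(t,x,\Theta,b,g)=-K(t,x,b,g)+\lambda(t,\zeta)\int\mathcal J_i\,\mathrm m(dz).$$
Let $t\in[t_i,t_{i+1}]$, $|x|\le L$, $y\in\mathbb R$, $\zeta\in[0,L]^n$ and $\mathsf n<k$. We claim that, for all $(b,g)$,
$$\begin{aligned}U_i(y,\Theta)\ge{}&\mathcal P^{\mu(t,x,b),\sigma(t,x,b)}U_{i+1}(\cdot,\Theta)(y)+\Delta H_i(t,x,\Theta,b,g)\\&-\tilde O\Big(\Delta\,\omega(t_i,\Theta)\Big(\mathfrak e+\frac{(|x-y|\wedge1)^2}{\mathfrak e}\Big)\Big).\end{aligned}\tag{14}$$

Suppose first that $(y,\zeta)$ is a lattice point, and use the action $(b,g,s)$ with $s=|\sigma(t,x,b)|$. Its penalty is within the stated error. By Lemma 3.2, moving the drift, the costs and the jump increment from $(t_i,y)$ to $(t,x)$ costs $\tilde O(\Delta\omega(h+|x-y|\wedge1))$. We also have $\bar p=\Delta\lambda(t,\zeta)+\tilde O(\Delta^2)$ and $\bar p\,|\mathcal PU_{i+1}-U_{i+1}|\lesssim\Delta\omega h$. This proves (14) on the lattice.

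The general case follows by interpolation. The operator in (14) has constant coefficients, so it commutes with interpolation, and $H_i$ has Lipschitz constant $\tilde O(1)$ in $\zeta$.

*Step 3: the conditional law.* Put
$$Z_i=\int_0^{t_i}\hat\sigma(t,X_t,\beta_t)dW_t,\qquad M_i=\int_0^{t_i}\mu(t,X_t,\beta_t)dt,\qquad S_t=x+\xi_t+\int_0^t\!\!\int\chi\,dN.$$
Average the operators $\mathcal P^{\mu(t,X_t,\beta_t),\sigma(t,X_t,\beta_t)}$ over $t\in(t_i,t_{i+1}]$. This gives an admissible step with mean $M_{i+1}-M_i$ and second moment $\delta_i=\int_{t_i}^{t_{i+1}}\hat\sigma^2dt$. Let $P_i$ be its centred law. Set $\mathsf r_0=0$ and
$$\mathsf r_{i+1}=\mathsf r_i*P_i+\big(\Lambda_{\varepsilon^2-\delta_i}*(P_i-\mathcal N_{\delta_i})\big)(\cdot-Z_{i+1}),$$
$$\pi_i=\Lambda(\cdot-Z_i)+\mathsf r_i,\qquad\pi_i'=\Lambda_{\varepsilon^2-\delta_i}(\cdot-Z_{i+1})+\mathsf r_i.$$
Then
$$\mathbb E[\pi_i'(y)\mid\mathcal F_{t_i}]=\pi_i(y),\qquad\pi_i'*P_i=\pi_{i+1}.\tag{15}$$
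The first identity follows from Itô's formula and $\partial_v\Lambda_v=\frac12\Lambda_v''$. The second holds by definition.

Let $\Omega_0$ be the event on which (12) holds, $N_T\le\ell^2$, $\sup_t|X_t|\le L$, and
$$|X_t-S_t-M_j-Z_{j'}|\le\ell^2\mathfrak e\qquad\text{for }t\in[t_i,t_{i+1}],\ j,j'\in\{i,i+1\}.\tag{16}$$
Its complement is negligible, by Lemmas 2.1 and 4.2, by (5), and by the exponential martingale inequality. On $\Omega_0$, Lemma 4.1 applies with $y_j=Z_{j+1}$. It shows that $\pi_i$ and $\pi_i'$ are probability densities, with second moments $\tilde O(\mathfrak e^2)$ about $Z_i$ and $Z_{i+1}$ respectively.

Let $\omega^*=\sup_t\omega(t,\Theta_t)$. The process $\omega(t,\Theta_t)$ is the supermartingale of Lemma 2.1 times a positive nonincreasing factor. Hence $\mathbb P(\omega^*>y)\le\omega_0/y$. Since $\log\omega^*\le C\ell^2$ on $\Omega_0$, it follows that
$$\mathbb E[\omega^*\mathbf 1_{\Omega_0}]\lesssim\omega_0.\tag{17}$$

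*Step 4: summation.* Define
$$\Psi_i=\int U_i(y+M_i+S_{t_i},\Theta_{t_i})\,\pi_i(y)dy,$$
and define $\Psi_i'$ in the same way with $\pi_i'$ in place of $\pi_i$. By (15), $\sum_{i<I}(\Psi_i'-\Psi_i)$ has mean zero.

Work on $\Omega_0$, and let $i<I$. Apply (14) at the point $y+M_i+S_{t_i}$, with $(x,b,g)=(X_t,\beta_t,\gamma_t)$. Average over the step, integrate against $\pi_i'$, and use (15). This gives
$$\Psi_i'\ge\Xi_i(t_i)+\int_{t_i}^{t_{i+1}}H_i(t,X_t,\Theta_{t-},\beta_t,\gamma_t)dt-e_i,\tag{18}$$
where
$$\Xi_i(t)=\int U_{i+1}(y+M_{i+1}+S_t,\Theta_t)\,\pi_{i+1}(y)dy,$$
$$e_i\lesssim\omega^*\Delta\Big(\mathfrak e+\frac{\xi_{t_{i+1}}-\xi_{t_i}+N_{t_{i+1}}-N_{t_i}}{\mathfrak e}\Big).$$
To bound $e_i$ we used (16) and $(|S_t-S_{t_i}|\wedge1)^2\le|S_t-S_{t_i}|$. We also replaced $\Theta_{t_i}$ by $\Theta_{t-}$ in $H_i$, which costs $\tilde O(\Delta)$ in a step containing an event. Since $\xi_T+N_T\lesssim1$ and $\Delta\le\mathfrak e^2$, we have $\sum_ie_i\lesssim\omega^*\mathfrak e$.

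Now follow $\Xi_i$ from $t_i$ to $t_{i+1}$, where it equals $\Psi_{i+1}$. By Lemma 3.2(a), injections raise it by at most $\phi(t_{i+1})$ per unit. By Lemma 3.2(b) and (16), an event $(t,z)$ changes it by
$$\mathcal J_i(t,X_{t-},\Theta_{t-},z,\gamma_t)+\kappa(t,X_{t-},z)+\tilde O(\omega^*\mathfrak e).$$
At the two ends we have
$$\Psi_I\ge\bar F(t_I,X_{t_I})-\tilde O(\mathfrak e),\qquad\Psi_0\le U_0(x_h,\varsigma_h,0)+\phi(0)\xi_0+\tilde O(\omega^*\mathfrak e).$$

Combine these bounds with (18) and sum over $i<I$. Replacing $\phi(t_{i+1})$ by $\phi(t)$ costs $O(\Delta\xi_T)$. So on $\Omega_0$ the realized reward is at most
$$U_0(x_h,\varsigma_h,0)+\sum_{i<I}(\Psi_i'-\Psi_i)+\sum_{i<I}\int_{t_i}^{t_{i+1}}\!\!\int\mathcal J_i\,\big(N(dt,dz)-\lambda(t,\zeta_{t-})dt\,\mathrm m(dz)\big)+\tilde O(\omega^*\mathfrak e).$$

The $L^1$ norms of $\pi_i$ and $\pi_i'$ are always $O(h^{-2})$. Off $\Omega_0$, the same inequality therefore holds with the error $Ch^{-5}(1+N_T)$, which contributes $O(h)$ in expectation. Both sums have mean zero. Taking expectations and using (17) and (6) proves the proposition. ∎

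### 4.3 Convergence of the value functions

**Theorem 4.5 (Rate of convergence).** Assume (L) and (E), and fix a compact subset of $\mathbb R\times\mathbb R^n_+$. There are constants $C,h_0>0$ and an absolute constant $p$ with the following property. For every $h\le h_0$, every $(x,\varsigma)$ in the compact set, and every grid point $(x_h,\varsigma_h)$ within $h$ of it,
$$\big|V_0^h(x_h,\varsigma_h)-V_0(x,\varsigma)\big|\le C\big(h(1+\theta_h)\big)^{\alpha}\log^p(1/h).$$
The control of Proposition 4.3 is optimal up to the same bound.

In particular, the error is $\tilde O(h^\alpha)$ if $|\mu|\le C|\sigma|$, and $\tilde O(h^{\alpha/2})$ in general. One may take $\alpha=1$ if the jump maps are $1$-Lipschitz.

*Proof.* Propositions 4.4 and 3.3, together with (6), give $V_0\le V_0^h+\tilde O(\mathfrak e^\alpha)$. Proposition 4.3 gives a control with $V_0^h-\tilde O(\mathfrak e^\alpha)\le J_0\le V_0$. ∎

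**Proposition 4.6 (Sharpness).** In each of the following cases there are data that satisfy (L), do not depend on $h$, and have the stated error at $(x,\varsigma)=(0,0)$.

(i) With $\mu=\sigma=1$ and no jumps, $|V_0^h-V_0|\ge ch$.

(ii) With $\mu=1$, $\sigma=0$ and no jumps, $|V_0^h-V_0|\ge c\sqrt h$.

(iii) Let $\lambda_\infty=1$, all $d_j\ge0$, and $a>1$. Suppose that $\alpha_*=\sup\{\alpha:\mathbb E[a^{\alpha\bar N_T}]<\infty\}$ is less than $1$. With $\mu=\sigma=0$ and an $a$-Lipschitz jump map,
$$\limsup_{h\to0}h^{-\alpha}|V_0^h-V_0|=\infty\qquad\text{for every }\alpha>\alpha_*.$$

In case (iii), Theorem 4.5 gives every order below $\alpha_*$, so $\alpha_*$ is the exact exponent.

*Proof.* Take $K=\kappa=0$ throughout. In (i) and (ii), take $\lambda_\infty=0$, $F=-2$, $\phi=2$, and a $1$-Lipschitz $G\ge-1$. Then neither injecting nor stopping helps, and the event that the chain leaves the grid is negligible.

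(i) Let $G(x)=\cos(x-T)$, so that $V_0=e^{-T/2}$. One step satisfies
$$\log\mathbb Ee^{\mathrm i\iota}=\mathrm i\Delta-\tfrac12(1+h)\Delta+O(\Delta h^2).$$
Hence $V_0^h=e^{-T(1+h)/2}+O(h^2)$.

(ii) Let $G(x)=|x-T|\wedge1$, so that $V_0=0$. The terminal position of the chain is $h$ times a binomial variable. It has mean $T$ and variance $T(h-\Delta)$. The central limit theorem gives $V_0^h\ge c\sqrt h$.

(iii) Here $N$ has the law of $\bar N$. Take $F=-1$, $\phi=1$, $G(x)=-((x-1)^+\wedge1)$, and
$$x+\chi(x)=\begin{cases}x+1,&x\le0,\\1,&0\le x\le1,\\1+a(x-1),&1\le x\le2,\\x+a-1,&x\ge2.\end{cases}$$
The uncontrolled process stays in $\{0,1\}$, so $V_0=0$. The jump map and the rounding are nondecreasing, while $G$ is nonincreasing and $F\le G$. Hence $V_0^h\le\mathbb E\,G(X^h_{T/\Delta})$, where $X^h$ is the uncontrolled chain on $h\mathbb Z$.

Suppose that $1/h\in\mathbb Z+\frac12$, and put $D=X^h-1$. After the first event, $D=h/2$ with probability $1/2$. While $0<D\le1$, each event multiplies $D$ by $a$ and rounds it to $h(\mathbb Z+\frac12)$. In units of $h$, this rule does not depend on $h$, and it increases $D$ with positive probability.

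There are therefore $j_0$ and $c>0$, independent of $h$, such that $D\ge h+h/(a-1)$ after $j_0$ events with probability at least $c$. From then on, each event multiplies $D-h/(a-1)$ by at least $a$ until $D\ge1$, and $D\ge1$ persists. The rounding of $x$ is independent of the events. By Lemma 3.1,
$$V_0-V_0^h\ge c\big(\mathbb P(N_T\ge j)-\tilde O(h)\big)\qquad\text{whenever }ha^{j-j_0}\ge1.$$

Fix $\alpha'$ with $\alpha_*<\alpha'<\min(\alpha,1)$. By the definition of $\alpha_*$, we have $\mathbb P(N_T\ge j)\ge a^{-\alpha'j}$ for infinitely many $j$. For these $j$, choose $1/h\in(\mathbb Z+\frac12)\cap[a^{j-j_0}-1,a^{j-j_0}]$. Along this sequence, $V_0-V_0^h\ge ch^{\alpha'}$. ∎

## 5 Application to a controlled Ornstein–Uhlenbeck process driven by Hawkes jumps

The power plant model of [1, Section 5] has a mean-reverting drift. More generally, add the term $(c_1-c_2X_t)dt$ to (1). We let the spatial grid follow the flow of this drift,
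$$\Phi_t(x)=e^{-c_2t}x+c_1\int_0^te^{-c_2s}ds.$$

**Corollary 5.1.** Assume (L) and (E), with $|\mu|\le C|\sigma|$, and apply the scheme (4) to $X'_t=\Phi_t^{-1}(X_t)$. Then the error in the value and the loss of the computed policy are $\tilde O(h^\alpha)$. In particular, if $\mu=0$ and the jump maps are $1$-Lipschitz, both are $\tilde O(h)$, even if the controlled volatility vanishes.

*Proof.* The process $X'$ solves (1) with the coefficients $e^{c_2t}\mu$, $e^{c_2t}\sigma$ and $e^{c_2t}\chi$, evaluated at $\Phi_t(x)$. Its injection is $e^{c_2t}d\xi_t$, at the price $e^{-c_2t}\phi(t)$. The rewards and the other costs are composed with $\Phi_t$.

The new data satisfy (L), thanks to the factor $1+|x|$ there. Affine conjugation preserves the Lipschitz constant of the jump maps and the bound $|\mu|\le C|\sigma|$. So Theorem 4.5 applies. ∎

The dynamics in [1, Section 5] have $\chi=-1$. For bounded Lipschitz rewards, the scheme is therefore of first order up to logarithms, whatever the strength of the self-excitation. The power utility used there is not Lipschitz at zero and is not covered.

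For expanding jumps the exponent is explicit when $\varphi(t)=de^{-qt}$ with $d>0$ and $\varrho=1$. By (2) and the proof of Lemma 2.1, the moment in (E) is finite exactly when the solution of
$$y'=d\,(a^\alpha e^y-1)-qy,\qquad y(0)=0,$$
stays finite on $[0,T]$. For $\alpha=1$ this fails once $a$ is large; this divergence of Hawkes moments is also noted in [15, Example 3.2]. Case (iii) of Proposition 4.6 therefore occurs for every such kernel and every horizon.
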